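# Optimal excitation and measurement pattern for long amplifying cascades and trees with random modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** To identify a cascade or a tree with the fewest signals, each node must be either excited or measured. We determine the most accurate of these exponentially many patterns for long networks whose modules are all different. The modules are stable rational transfer functions of any fixed order, drawn independently from a regular density with bounded support. They are assumed to amplify, on logarithmic average, at some frequency. All source-to-sink paths are assumed long compared with the logarithm of the number of nodes. With high probability the optimum then follows one rule: excite a node if the total signal-to-noise ratio it would deliver downstream exceeds the total it would receive from upstream. This pattern is the unique D-optimal one. It is also the unique A-optimal one when all source-to-sink paths have equal length. Up to an exponentially small relative error, it minimizes the asymptotic variance of every function of the parameters at once. For cascades with $n$ nodes, exciting the first half and measuring the second attains the optimal exponential rate, but typically loses a factor at least $e^{c\sqrt n}$. In attenuating cascades this guideline loses an exponential factor, and no pattern is asymptotically best for all criteria.

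**Keywords:** Dynamic networks, network identification, experiment design, variance analysis.

## 1. Introduction

A dynamic network is a collection of node signals linked by transfer functions, called modules (Van den Hof et al., 2013). Before the modules can be identified, one must decide which nodes to excite and which to measure. This choice is called an excitation and measurement pattern (EMP). Much is known about which EMPs make a network identifiable (Hendrickx et al., 2019; Bazanella et al., 2019; Cheng et al., 2022). In a tree, the sources must be excited, the sinks must be measured, and every other node needs one of the two (Bazanella et al., 2019). A cascade with $n$ nodes therefore has $2^{n-2}$ minimal EMPs.

Much less is known about which of them is the most accurate. Wahlberg et al. (2009) and Everitt et al. (2013) analyzed the variance in cascades for a given experiment. Mapurunga and Bazanella (2021a) began the comparison of EMPs, for small state-space networks.

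The closest work is Mapurunga and Bazanella (2021b), which asks for the minimal EMP with the smallest covariance trace in a cascade of rational modules. For identical modules, it compares EMPs on three, four and five nodes. It also shows that mirrored EMPs are then equally accurate under uniform signal-to-noise ratios (SNRs). For unequal modules it ranks the EMPs by simulation, drawing the modules independently at random. It recommends the *balanced* EMP, which excites the first half of the nodes and measures the rest, and it notes that gains and SNRs compete with this advice. In its first-order experiment with uniform SNRs, the balanced EMP is best in 54% of the runs with four nodes and in 11% with eight. We know of no published result that identifies the best EMP of a long cascade with unequal modules.

In this work we solve that problem for long networks whose modules are drawn at random, as in those simulations. We allow any acyclic topology without parallel paths, which includes cascades and trees. The modules must be *amplifying*, meaning that their expected logarithmic gain is positive at some frequency. The first-order ensemble just mentioned has this property. Let $T_{ji}$ be the transfer function from node $i$ to node $j$, and let $\sigma_i^2$ and $\lambda_j$ be the excitation and noise variances. The rule is to excite node $k$ if

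$$
\sum_{j\text{ downstream of }k}\frac{\sigma_k^2}{\lambda_j}\|T_{jk}\|_2^2\;>\;\sum_{i\text{ upstream of }k}\frac{\sigma_i^2}{\lambda_k}\|T_{ki}\|_2^2,
$$

and to measure it otherwise. Under the assumptions of Section 2, the following hold with high probability once all source-to-sink paths are longer than a large multiple of $\log n$.

- The rule gives the exact and unique minimizer of the covariance determinant. If these paths have equal length, as in a cascade, it also gives the exact and unique minimizer of the trace (Theorem 5.2).
- Its covariance matrix is smallest in the positive semidefinite (Loewner) order, up to a factor exponentially close to one. The worst-case efficiency of every other minimal EMP has an explicit expression, with an exponentially small error (Theorem 5.1).

The second property is unusual. Loewner optimal designs seldom exist (Pukelsheim, 2006), and in a three-node cascade each EMP favors a different module. That conflict disappears in long amplifying networks. We also show that it persists in attenuating cascades, and we determine in what sense the balanced guideline is right.

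The proof rests on the fact that poles and zeros are estimated exponentially more accurately than the gains in the middle of a long path. We derive this from a finite version of the uniqueness theorem of Beurling (1934) for sums of simple fractions with geometrically decaying residues; see also Ross and Shapiro (2002).

Section 2 states the problem and Section 3 introduces the rule. Section 4 studies a single long path, and Section 5 proves optimality. Section 6 returns to guidelines for cascades, and Section 7 concludes.

## 2. Problem statement

Consider a directed graph with $n$ nodes and a module $G_h(q)$ on each edge $h$, where $q$ is the forward shift. An EMP is a pair $\Pi=(\mathcal B,\mathcal C)$ of sets of excited and measured nodes. The signals obey

$$
w_j=\sum_{h=(i,j)}G_h(q)w_i+r_j,\qquad y_j=w_j+e_j\quad(j\in\mathcal C),
$$

with $r_j=0$ for $j\notin\mathcal B$. The known excitations $r_i$ are white with variance $\sigma_i^2$. The noises $e_j$ are white and Gaussian with variance $\lambda_j$. All these signals have zero mean and are mutually independent.

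**Assumption 2.1.** The graph is acyclic and has no isolated node. There is at most one directed path from any node to any other.

We write $i\prec j$ if there is a path from $i$ to $j\neq i$. This path has $\ell_{ji}$ modules, whose product is $T_{ji}$. A path from a source to a sink is called a *route*. The *depth* $\ell$ is the length of the shortest route, so $\ell=n-1$ in a cascade.

Each module is $G_h(q)=G(q,\theta_h)$, where

$$
G(q,\theta)=q^{-\tau}\frac{N(q)}{A(q)}=q^{-\tau}\frac{b_0q^\mu+\dots+b_\mu}{q^\nu+a_1q^{\nu-1}+\dots+a_\nu}.
$$

The integers $\mu,\nu,\tau\ge0$ are known, with $\mu\le\nu+\tau$. Put $m=\mu+\nu$. The vector $\theta$ collects the $p=m+1$ coefficients, and each module is parametrized separately. FIR modules and delayed gains are special cases.

**Assumption 2.2.** The true vectors $\theta_h$ are independent and have a common density, some power greater than one of which is integrable. There is $K\ge1$ such that, almost surely, $A$ is stable, $|\theta|\le K$ and $|b_0|\ge1/K$. The variances $\sigma_k^2$ and $\lambda_k$ are given numbers in $[1/K,K]$, for every node $k$.

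Probabilities always refer to the draw of the modules. Constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $K$, the orders and the density.

**Definition 2.1.** On the unit circle $\mathbb T$, let

$$
\Gamma(z)=\mathbb E\log|G(z,\theta)|^2,\qquad\gamma=\max_{z\in\mathbb T}\Gamma(z).
$$

The modules are *amplifying* if $\gamma>0$ and *attenuating* if $\gamma<0$.

We check in Lemma 4.2 that $\Gamma$ is continuous. By Jensen's formula, $\mathbb E\log|b_0|>0$ is sufficient for $\gamma>0$.

**Example 2.1.** Mapurunga and Bazanella (2021b) simulate $G=b/(q+a)$, with $a$ uniform on $[0.1,0.9]$ and $b$ uniform on $[0.5,2]$. After conditioning on the variances, both of their SNR scenarios satisfy Assumption 2.2. The maximum of $\Gamma$ is at $z=-1$, so $\gamma=2\mathbb E\log b-2\mathbb E\log(1-a)\approx1.97$.

Let $\psi_j$ be the gradient of $w_j$ with respect to all parameters, at their true values. The information matrix per sample is $M(\Pi)=\sum_{j\in\mathcal C}\lambda_j^{-1}\operatorname{cov}(\psi_j)$. Its inverse $P(\Pi)$ is the Cramér–Rao bound, and the asymptotic covariance of the prediction error method (Ljung, 1999).

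**Definition 2.2.** An EMP is *minimal* if $M(\Pi)$ is nonsingular and $|\mathcal B|+|\mathcal C|$ is as small as this allows. A minimal EMP is *A-optimal* if it minimizes $\operatorname{tr}P$ among minimal EMPs, and *D-optimal* if it minimizes $\det P$.

**Problem 1.** Find the A-optimal and D-optimal EMPs. Decide whether one minimal EMP is best for all criteria.

## 3. When to excite and when to measure

Let $x=(x_h)$ be a real perturbation of the parameters. It changes the modules and the paths by the relative amounts

$$
f_h(z)=\frac{x_h^T\nabla_\theta G(z,\theta_h)}{G(z,\theta_h)},\qquad F_{ji}=\sum_{h\text{ between }i\text{ and }j}f_h,\qquad F_{kk}=0.
$$

Paths are unique, so $F_{ji}=F_{jk}+F_{ki}$ whenever $i\prec k\prec j$.

The zeros of $N_hA_h$ will be called the *roots* of module $h$. Almost surely, all roots in the network are distinct and lie off $\mathbb T$, and we assume this throughout. Then $f_h$ has at most simple poles, located at these roots, and $f_h=0$ only if $x_h=0$.

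For an arc $I\subseteq\mathbb T$, put $\|F\|_I^2=\frac1{2\pi}\int_I|F|^2|dz|$. Write $\|F\|_2=\|F\|_{\mathbb T}$ and $\|F\|_\infty=\max_{\mathbb T}|F|$. Define

$$
W_{ji}=\frac{\sigma_i^2}{\lambda_j}\|T_{ji}\|_2^2,\qquad J_{ji}=\frac{\sigma_i^2}{\lambda_j}\|T_{ji}F_{ji}\|_2^2.
$$

Thus $W_{ji}$ is the SNR that an excitation at $i$ produces at a sensor at $j$. The ratio $J_{ji}/W_{ji}$ is a weighted mean of $|F_{ji}|^2$ over $\mathbb T$.

Let $g_k$ be the perturbation with $f_h=1$ on the edges entering $k$, $f_h=-1$ on the edges leaving $k$, and $f_h=0$ elsewhere. It only rescales numerators, and $|g_k|\ge1/K$.

**Lemma 3.1.** For every EMP,

$$
x^TM(\Pi)x=\sum_{i\in\mathcal B,\ j\in\mathcal C,\ i\prec j}J_{ji}, \tag{1}
$$

$$
g_k^TM(\Pi)g_k=\mathbf 1_{k\in\mathcal B}\sum_{j\in\mathcal C,\,j\succ k}W_{jk}+\mathbf 1_{k\in\mathcal C}\sum_{i\in\mathcal B,\,i\prec k}W_{ki}. \tag{2}
$$

The minimal EMPs are the partitions of the nodes that put all sources in $\mathcal B$ and all sinks in $\mathcal C$.

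*Proof.* The derivative of $T_{ji}$ along $x$ is $T_{ji}F_{ji}$. Independence of the excitations and Parseval's identity give (1). For $x=g_k$ we have $F_{ji}=\mathbf 1_{j=k}-\mathbf 1_{i=k}$, which gives (2).

By (2), nonsingularity requires that sources be excited, sinks be measured, and every node be used. Conversely, take such a partition and suppose that (1) vanishes. Label the nodes of a route $0,\dots,L$. Then $F_{L0}=0$, and each node $k$ has $F_{k0}=0$ or $F_{Lk}=0$. Hence all $F_{k0}$ vanish, and so do all $f_h$ on the route. Every edge lies on a route, so $x=0$. ∎

For trees, these are the minimal EMPs of Bazanella et al. (2019). Equation (2) suggests how to choose among them.

**Definition 3.1.** The upstream and downstream SNRs of node $k$ are

$$
U_k=\sum_{i\prec k}W_{ki},\qquad D_k=\sum_{j\succ k}W_{jk}.
$$

The EMP $\Pi^*=(\mathcal B^*,\mathcal C^*)$ excites the nodes with $D_k>U_k$ and measures the others. Its matrices are denoted by $M^*$ and $P^*$.

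Sources have $U_k=0$ and sinks have $D_k=0$, so $\Pi^*$ is minimal. Computing it takes fewer than $n^2$ evaluations of an $H_2$ norm.

Put $V_k=\max(U_k,D_k)$, $u_k=U_k/V_k$ and $d_k=D_k/V_k$. The agreement of a minimal EMP with the rule is measured by

$$
\rho(\Pi)=\min\Big\{\min_{k\in\mathcal B}d_k,\ \min_{k\in\mathcal C}u_k\Big\}\in(0,1].
$$

The definition of $D_k$ counts all downstream nodes as measured, and that of $U_k$ counts all upstream nodes as excited. Both concern only the direction $g_k$. We must show that these simplifications are harmless.

## 4. Accuracy along a long path

For $H(z)=H(\infty)+\sum_\alpha r_\alpha/(z-\alpha)$, write $[H]=|H(\infty)|+\sum_\alpha|r_\alpha|$. Let $Z_h$ be the set of roots of module $h$. By Assumption 2.2, it lies in a fixed disc. Let $\kappa_h$ be the largest of the numbers $2$, $|\alpha-\alpha'|^{-1}$ and $\big||\alpha|-1\big|^{-1}$, where $\alpha\in Z_h$ and $\alpha'\in Z_h\setminus\{\alpha\}$.

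**Lemma 4.1.**

(a) There is $c_0>0$ such that $\mathbb E\kappa_h^{c_0}<\infty$ and $\mathbb P(\operatorname{dist}(\zeta,Z_h)\le t)\le Ct^{c_0}$ for all $\zeta\in\mathbb C$ and $t>0$.

(b) For each arc $I$, the norms $|x_h|$, $[f_h]$, $\|f_h\|_\infty$ and $\|f_h\|_I$ agree up to factors $C_I\kappa_h^C$. The exponent does not depend on $I$.

*Proof.* (a) Consider a real polynomial of degree at most $d$ having a coefficient of modulus at least one. The subset of $[-K,K]^p$ where its modulus is at most $t$ has volume at most $C_dt^{1/d}$ (Carbery and Wright, 2001). By Hölder's inequality, this subset has probability at most $Ct^c$.

We apply this, after rescaling, to three nonzero polynomials in $\theta$.

- The discriminant of $NA$ is $O(|\alpha-\alpha'|)$ for any two roots.
- The resultant $b_0^{2m}\prod_{\alpha,\alpha'}(1-\alpha\alpha')$ contains the factor $1-|\alpha|^2$ for each root, so it is $O(||\alpha|-1|)$.
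- The polynomial $\operatorname{Re}(N(\zeta)A(\zeta))$ is $O(\operatorname{dist}(\zeta,Z_h))$ for bounded $\zeta$, which is the only case needed. Its monomial $b_\mu a_\nu$ (or $b_\mu$, if $\nu=0$) has coefficient one, so the estimate is uniform in $\zeta$.

The first two give a power tail bound for $\kappa_h$, and the third gives the distance bound.

(b) Let $\dot N,\dot A$ be the perturbations of $N,A$. Then $f_h=R/(NA)$, where $R=\dot NA-N\dot A$ has degree at most $m$. On $\mathbb T$ we have $\kappa_h^{-m}/K\le|NA|\le C$. All norms on polynomials of degree at most $m$ are equivalent. Hence $\|f_h\|_I$ and $\|f_h\|_\infty$ agree with $\|R\|_\infty$ up to the stated factors.

Clearly $\|R\|_\infty\le C|x_h|$. The formula $r_\alpha=R(\alpha)/(NA)'(\alpha)$ gives $[f_h]\le C\kappa_h^m\|R\|_\infty$. Finally,

$$
\dot N=N\Big(f_h(\infty)+\sum_{N(\alpha)=0}\frac{r_\alpha}{z-\alpha}\Big),\qquad\dot A=-A\sum_{A(\alpha)=0}\frac{r_\alpha}{z-\alpha},
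$$

so $|x_h|\le C[f_h]$. ∎

The next lemma collects the properties of a typical network. Section 5 uses randomness only through this lemma.

**Lemma 4.2.** There is $\delta\in(0,1]$ with the following property. For every $\epsilon>0$ there are $C_\epsilon,c_\epsilon>0$ such that, for every $y\ge1$, the following hold with probability at least $1-C_\epsilon n^3e^{-c_\epsilon y}$.

- **(R1)** $\kappa_h\le e^y$ for all $h$.
- **(R2)** $\big|\log|T_{ji}(z)|^2-\ell_{ji}\Gamma(z)\big|\le\epsilon\ell_{ji}+y$ for all $i\prec j$ and $z\in\mathbb T$.
- **(R3)** If $\gamma>0$, then for every $i\prec j$ and every root $\alpha$ of a module between $i$ and $j$,
$$\sum_{\alpha'}\log^+\frac{\delta}{|\alpha-\alpha'|}\le\frac{\gamma\ell_{ji}}{100}+y,$$
where $\alpha'$ runs over the roots of the other modules of that path.
- **(R4)** $\min(U_k,D_k)\le(1-e^{-y})V_k$ for all $k$.

*Proof.* There are at most $n^2$ edges and at most $n^2$ paths. Property (R1) follows from Markov's inequality.

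For (R2), note that $\big|\log|G_h|^2\big|\le C\log\kappa_h$ on $\mathbb T$. By dominated convergence, $\Gamma$ is continuous. For the same reason, $\mathbb T$ can be cut into finitely many arcs on which $\log|G_h|^2-\Gamma$ has expected oscillation at most $\epsilon/2$. For each arc and each sign, the variable

$$
Y_h=\sup_{\text{arc}}\big\{\pm(\log|G_h|^2-\Gamma)\big\}-\epsilon
$$

has negative mean and an exponential moment. Thus $\mathbb Ee^{c_\epsilon Y_h}\le1$ for some $c_\epsilon>0$. The sum of the $Y_h$ along a path then exceeds $y$ with probability at most $e^{-c_\epsilon y}$. A union bound gives (R2).

For (R3), assume $m\ge1$ and condition on the module containing $\alpha$. Every other module contributes an independent term $Y_h\le m\log^+(\delta/\operatorname{dist}(\alpha,Z_h))$. With $c=c_0/(2m)$, Lemma 4.1(a) gives $\mathbb Ee^{cY_h}\le1+C\delta^{c_0/2}$. Choose $\delta$ so that this is at most $e^{c\gamma/100}$. Each of the at most $mn^3$ inequalities then fails with probability at most $e^{-cy}$.

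For (R4), split $D_k=\sum_hD_{k,h}$ according to the edge $h$ by which a path leaves $k$. If (R4) fails at $k$, then $|D_k-U_k|\le2ne^{-y}D_{k,h}$ for one such $h$. Fix the other modules, the denominator of $G_h$, and its ratios $b_l/b_0$. Then $D_{k,h}=Xb_0^2$ and $D_k-U_k=Xb_0^2-Y$, with $X>0$ and $Y$ fixed. Since $1/K\le|b_0|\le K$, this confines $b_0$ to a set of length at most $Cne^{-y}$. The ratios and the Jacobian of this change of variables are bounded. Hence $\theta_h$ lies in a set of volume at most $Cne^{-y}$, whose probability is at most $Cne^{-cy}$. Sum over the edges. ∎

Let $I_\epsilon$ be an arc on which $\Gamma\ge\gamma-\epsilon$. Property (R2) implies

$$
|\log W_{ji}-\gamma\ell_{ji}|\le2\epsilon\ell_{ji}+y+C_\epsilon, \tag{3}
$$

$$
J_{ji}\ge K^{-2}e^{(\gamma-2\epsilon)\ell_{ji}-y}\,\|F_{ji}\|_{I_\epsilon}^2. \tag{4}
$$

A long path thus reveals the sum of many $f_h$ on one arc. The next lemma recovers the individual residues from this sum. The idea of transferring smallness through successive partial sums comes from the theory of quasi-analytic continuation (Beurling, 1934; Ross and Shapiro, 2002). We prove the finite form that we need by the length–area method (Ahlfors, 1973).

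**Lemma 4.3.** Given an arc $I$, $K_1\ge1$ and $\delta\in(0,1]$, there is an integer $S\ge1$ such that the following holds for all sufficiently large $t$. Put $t_s=4^st$. Let $H_0,\dots,H_S$ be proper rational functions with simple poles, all in $|z|\le K_1$. Suppose that $H_s$ has at most $K_1t_s$ poles, and that

$$
[H_{s+1}-H_s]\le e^{-4t_s}\quad(0\le s<S),\qquad\|H_S\|_I\le e^{-2t_S}.
$$

Then the residue of $H_0$ at any pole $\alpha$ satisfies

$$
|r_\alpha|\le3e^{-t}\prod_{\alpha'\ne\alpha}\max\Big(1,\frac{\delta}{|\alpha-\alpha'|}\Big),
$$

where $\alpha'$ runs over the other poles of $H_0$.

*Proof.* Remove from the plane the poles of $H_0$. For each $s<S$, remove also the discs of radius $e^{-t_s}$ centered at the poles of $H_{s+1}-H_s$. Call the remaining set $\Omega$. The diameters of the discs sum to at most $10K_1\sum_st_se^{-t_s}$, which tends to zero as $t\to\infty$. On $\Omega$ we have $|H_{s+1}-H_s|\le e^{-3t_s}$, so

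$$
|H_S-H_s|\le2e^{-3t_s}. \tag{5}
$$

For $s<S$, let $\Omega_s=\{z\in\Omega:e^{-2t_s}<|H_s(z)|<e^{-t_s}\}$. By (5), $\frac12e^{-2t_s}<|H_S|<2e^{-t_s}$ on $\Omega_s$. Since $t_{s+1}=4t_s$, these sets are disjoint.

Define $\varphi=|H_s'|/(t_s|H_s|)$ on $\Omega_s$, and $\varphi=0$ elsewhere. A nonconstant $H_s$ takes each value at most $K_1t_s$ times. Changing variables in the area integral gives

$$
\iint_{\Omega_s}\varphi^2\le\frac{K_1t_s}{t_s^2}\iint_{e^{-2t_s}<|\zeta|<e^{-t_s}}|\zeta|^{-2}=2\pi K_1.
$$

By the Cauchy–Schwarz inequality, the integral of $\varphi$ over the square $[-K_1-1,K_1+1]^2$ is at most $C\sqrt S$. In this proof, constants depend only on $I$, $K_1$ and $\delta$.

Fix a pole $\alpha$ of $H_0$. We choose five full horizontal or vertical chords of the square, all contained in $\Omega$. Four pass within $\delta/3$ of $\alpha$, one on each side. They bound a rectangle of diameter less than $\delta$ with $\alpha$ in its interior. The fifth is vertical and passes through a point $z_1\in I$ where $|H_S(z_1)|\le e^{-t_S}$. By Chebyshev's inequality, all points of $I$ qualify except a set of length at most $2\pi e^{-2t_S}$.

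For large $t$, each chord has a set of admissible positions of measure at least $c$. By Fubini's theorem, we can choose the chords so that the total line integral of $\varphi$ along them is at most $C\sqrt S$. Fix $S$ so that $C\sqrt S<S$.

The union of the chords is connected. Suppose that it contains a point $z_0$ with $|H_S(z_0)|\ge2e^{-t}$. By (5), for every $s<S$,

$$
|H_s(z_0)|\ge e^{-t_s},\qquad|H_s(z_1)|\le e^{-2t_s}.
$$

Join $z_0$ to $z_1$ by a simple polygonal line in the union. Along it, $\log|H_s|$ crosses the interval $(-2t_s,-t_s)$. Hence each $\Omega_s$ contributes at least one to the line integral of $\varphi$. The total is at least $S$, a contradiction.

It follows from (5) that $|H_0|\le3e^{-t}$ on the boundary of the rectangle. Multiply $H_0$ by the product of $z-\alpha'$ over all its poles inside the rectangle, including $\alpha$. The maximum principle, applied at $\alpha$, gives the claim. ∎

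For the rest of this section and in Section 5, assume $\gamma>0$. We fix the constants in the following order.

1. Choose an arc $I_0$ on which $\Gamma\ge0.9\gamma$, and $K_1\ge1+m(20/\gamma+1)$ bounding all roots.
2. Take $\delta$ from Lemma 4.2, and $S$ from Lemma 4.3 for $I_0,K_1,\delta$. Put $\vartheta=4^{-S-1}\gamma/12$.
3. Take $\epsilon>0$ sufficiently small, and then $\ell$ sufficiently large.

We suppose that $n\le e^{\epsilon\ell}$ and that (R1)–(R4) hold with $y=\epsilon\ell$. On a route of length $L$, the notation $X\lesssim Y$ means $X\le e^{C\epsilon L}Y$, with $C$ independent of $\epsilon$. Since $L\ge\ell$, it absorbs fixed powers of $n$ and $\kappa_h$, as well as constants depending on $\epsilon$.

**Lemma 4.4.** Let $x^TM^*x\le1$. Label the nodes of a route $0,\dots,L$, and let module $h$ join $h-1$ to $h$. For all modules $h$ and nodes $i<j$ of the route:

(a) $|x_h|$, $[f_h]$ and $\|f_h\|_\infty$ are $\lesssim e^{-\gamma\max(h,L-h)/2}$. In particular, $\|F_{ji}\|_\infty\lesssim e^{-\gamma L/4}$.

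(b) $\|F_{ji}-F_{ji}(\infty)\|_\infty\lesssim e^{-\gamma L/4-\vartheta L}$.

(c) $\|F_{L0}\|_\infty\lesssim e^{-\gamma L/4-\vartheta L}$.

*Proof.* By (1), $J_{ji}\le1$ whenever $i\in\mathcal B^*$, $j\in\mathcal C^*$ and $i\prec j$. We first claim that

$$
\|F_{Lk}\|_{I_\epsilon}^2\lesssim e^{-\gamma(L-k)},\qquad\|F_{k0}\|_{I_\epsilon}^2\lesssim e^{-\gamma k}. \tag{6}
$$

Consider the first bound, with $k<L$. If $k\in\mathcal B^*$, it follows from (4). If $k\in\mathcal C^*$, then $U_k\ge D_k\ge W_{Lk}$. Some $i\prec k$, possibly off the route, therefore has $W_{ki}\ge W_{Lk}/n$. By (3), $\ell_{ki}\ge L-k-C\epsilon L$.

Choose a source $i'$ equal to or upstream of $i$. Both $(i',k)$ and $(i',L)$ pair an excited node with a measured one, at distance at least $L-k-C\epsilon L$. Apply (4) to both pairs and use $F_{Lk}=F_{Li'}-F_{ki'}$. This proves the first bound. The second follows by reversing the directions, using $D_k>U_k\ge W_{k0}$ for excited $k>0$.

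Since $f_h=F_{h0}-F_{h-1,0}=F_{L,h-1}-F_{Lh}$, part (a) follows from (6) and Lemma 4.1(b).

For (b), put $t=2\vartheta L$, so that $4t_S=\gamma L/6$. Define

$$
H=e^{\gamma L/4}F_{L0},\qquad H_s=e^{\gamma L/4}\sum_{|h-L/2|\le10t_s/\gamma}f_h.
$$

The function $H_s$ has at most $K_1t_s$ poles. By (a), the norms of the terms of $H$ omitted from $H_s$ have a sum $\lesssim e^{-5t_s}$, both for $[\cdot]$ and for $\|\cdot\|_\infty$. For small $\epsilon$, this sum is at most $e^{-4t_s}$.

Next, $J_{L0}\le1$ and (R2) give $\|F_{L0}\|_{I_0}\lesssim e^{-0.45\gamma L}$. Hence $\|H\|_{I_0}\le e^{-\gamma L/6}$, and $\|H_S\|_{I_0}\le2e^{-4t_S}\le e^{-2t_S}$. Thus Lemma 4.3 applies.

The modules in $H_0$ form a path of length at most $20t/\gamma+1$. By (R1) and (R3), the product in Lemma 4.3 is $\lesssim e^{t/5}$. All residues of $H_0$ are therefore $\lesssim e^{-4t/5}$. Distinct modules have distinct roots, so these are the residues of the individual terms. Using (R1) for the distance of the roots from $\mathbb T$, we obtain

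$$
\|f_h-f_h(\infty)\|_\infty\lesssim e^{-\gamma L/4-\vartheta L}
$$

for the modules in $H_0$. For the other modules this already follows from (a). Summing proves (b).

Finally, $|F_{L0}(\infty)|\le C\|F_{L0}\|_{I_0}+\|F_{L0}-F_{L0}(\infty)\|_\infty$, which proves (c). ∎

Up to an exponentially smaller remainder, the uncertainty along a route consists of gain errors near its middle, and these errors sum to zero.

## 5. The general case

We keep the conventions of Lemma 4.4. The next result says that a sensor and an excitation at the same node provide nearly the same information, in the proportion $U_k:D_k$.

**Lemma 5.1.** Let $x^TM^*x\le1$ and $\xi=e^{-\vartheta\ell/2}$. For every node $k$ and every pair $i\prec j$,

$$
\Big|d_k\sum_{i\prec k}J_{ki}-u_k\sum_{j\succ k}J_{jk}\Big|\le\xi, \tag{7}
$$

$$
u_id_jJ_{ji}\le\xi. \tag{8}
$$

*Proof.* The expression inside the absolute value in (7) equals

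$$
\sum_{i\prec k}\sum_{j\succ k}\frac{W_{ki}W_{jk}}{V_k}\Big(\frac{J_{ki}}{W_{ki}}-\frac{J_{jk}}{W_{jk}}\Big).
$$

Fix one term, and a route $0,\dots,L$ through $i,k,j$. Put $l=\min(\ell_{ki},\ell_{jk})\le L/2$. The weight in front is at most $\min(W_{ki},W_{jk})\lesssim e^{\gamma l}$.

If $l\le L/3$, both ratios are $\lesssim e^{-\gamma L/2}$ by Lemma 4.4(a). The term is then $\lesssim e^{-\gamma L/6}$ in modulus.

If $l>L/3$, then $i<L/3$ and $j>2L/3$. By Lemma 4.4(a), $\|F_{i0}\|_\infty$ and $\|F_{Lj}\|_\infty$ are $\lesssim e^{-\gamma L/3}$. Part (c) now gives $\|F_{ki}+F_{jk}\|_\infty\lesssim e^{-\gamma L/4-\vartheta L}$. By part (b), both $F_{ki}$ and $-F_{jk}$ are uniformly within $\lesssim e^{-\gamma L/4-\vartheta L}$ of the constant $F_{ki}(\infty)$. This constant is $\lesssim e^{-\gamma L/4}$ in modulus. The two ratios are weighted means of $|F_{ki}|^2$ and $|F_{jk}|^2$, so they differ by $\lesssim e^{-\gamma L/2-\vartheta L}$.

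In both cases the term is $\lesssim e^{-\vartheta L}$ in modulus. Since $L\ge\ell$ and there are at most $n^2$ terms, (7) follows for small $\epsilon$.

Inequality (8) is trivial if $i$ is a source or $j$ is a sink. Otherwise choose $i'\prec i$ and $j'\succ j$ with $U_i\le nW_{ii'}$ and $D_j\le nW_{j'j}$. On a route of length $L$ through these four nodes, (3) gives

$$
u_id_j\le n^2\frac{W_{ii'}W_{j'j}}{W_{j'i}W_{ji'}}\lesssim e^{-2\gamma\ell_{ji}}.
$$

Also $J_{ji}\le W_{ji}\|F_{ji}\|_\infty^2\lesssim e^{\gamma\ell_{ji}-\gamma L/2}$. Multiplying proves (8). ∎

We can now compare all minimal EMPs at once.

**Theorem 5.1.** Let Assumptions 2.1 and 2.2 hold, with $\gamma>0$. There are $C,c>0$, independent of the graph, such that the following holds with probability at least $1-Cn^3e^{-c\ell}$. For every minimal EMP $\Pi$,

$$
P(\Pi^*)\preceq(1+e^{-c\ell})\,P(\Pi), \tag{9}
$$

$$
\Big|\min_{v\ne0}\frac{v^TP(\Pi^*)v}{v^TP(\Pi)v}-\rho(\Pi)\Big|\le e^{-c\ell}. \tag{10}
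$$

*Proof.* Fix $\epsilon$ as above. We may assume that $\ell$ is large and $n\le e^{\epsilon\ell}$, since otherwise the probability bound is void for suitable $C,c$. We work on the event of Lemma 4.2 with $y=\epsilon\ell$. Put $\eta=e^{-\vartheta\ell/5}$, so that $2n^2\xi\le\eta^2$.

Let $x^TM^*x=1$ and $\rho=\rho(\Pi)$. Let $\beta_k$ and $\beta_k^*$ be the indicators of $\mathcal B$ and $\mathcal B^*$. For $i\prec j$, define

$$
\chi_{ji}=\beta_i(1-\beta_j)+(\beta_i^*-\beta_i)u_i-(\beta_j^*-\beta_j)d_j.
$$

By (1), and by (7) applied at each node,

$$
\Big|x^TM(\Pi)x-\sum_{i\prec j}\chi_{ji}J_{ji}\Big|\le n\xi. \tag{11}
$$

Call a node *changed* if its role in $\Pi$ differs from its role in $\Pi^*$. We have $d_k=1$ on $\mathcal B^*$ and $u_k=1$ on $\mathcal C^*$. This gives the following values of $\chi_{ji}$.

| Roles of $(i,j)$ in $\Pi^*$ | Neither changed | Only $i$ changed | Only $j$ changed | Both changed |
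|---|---|---|---|---|
| excited, measured | $1$ | $u_i$ | $d_j$ | $u_i+d_j$ |
| excited, excited | $0$ | $u_i$ | $0$ | $u_i-1$ |
| measured, measured | $0$ | $0$ | $d_j$ | $d_j-1$ |
| measured, excited | $0$ | $-1$ | $-1$ | $-1$ |

Every changed node has $u_k,d_k\ge\rho$. Also $u_i+d_j\le1+u_id_j$. Hence each entry satisfies

$$
\rho\,\beta_i^*(1-\beta_j^*)-\frac{u_id_j}{\rho}\le\chi_{ji}\le\beta_i^*(1-\beta_j^*)+u_id_j.
$$

Multiply by $J_{ji}$ and sum. By (1), (8) and (11),

$$
\rho-\eta^2/\rho\le x^TM(\Pi)x\le1+\eta^2.
$$

It follows that

$$
(\rho-\eta)M^*\preceq M(\Pi)\preceq(1+\eta)M^*, \tag{12}
$$

the lower bound being trivial when $\rho\le\eta$. Inverting the upper bound gives (9).

For each node $k$, some minimal EMP has $g_k^TMg_k=V_k$. Indeed, if $V_k=D_k$, measure the sinks and all nodes downstream of $k$, and excite the rest. The case $V_k=U_k$ is symmetric. By (12), $g_k^TM^*g_k\ge V_k/(1+\eta)$. If $k$ attains the minimum defining $\rho$, then (2) gives

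$$
g_k^TM(\Pi)g_k\le\rho V_k\le\rho(1+\eta)\,g_k^TM^*g_k. \tag{13}
$$

By (12) and (13), the smallest eigenvalue of $(M^*)^{-1}M(\Pi)$ lies in $[\rho-\eta,\rho(1+\eta)]$. This eigenvalue is the minimum in (10). ∎

Inequality (9) covers every parameter, every frequency response, and any other smooth function of the modules. A user who cares about one module gains essentially nothing by choosing a different minimal EMP.

Like other optimal designs for nonlinear parametrizations, $\Pi^*$ depends on the true system. Formula (10) shows how much prior knowledge is needed. If the rule is applied with ratios $D_k/U_k$ that are correct within a factor $R$, the resulting EMP has $\rho\ge1/R$. For fixed $R$ and growing depth, no variance then exceeds its optimum by more than a factor $R+o(1)$.

For the two classical criteria, the error term can be removed.

**Theorem 5.2.** Under the assumptions of Theorem 5.1, the following hold with probability at least $1-Cn^3e^{-c\ell}$.

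1. $\Pi^*$ is the unique D-optimal EMP.
2. If all routes have the same length, $\Pi^*$ is the unique A-optimal EMP.

In particular, both hold for a cascade with probability at least $1-Ce^{-cn}$.

*Proof.* We continue on the event of the preceding proof. Let $\Pi\ne\Pi^*$. By (R4), $\rho\le1-e^{-\epsilon\ell}$. There are at most $pn^2$ parameters, so (12) and (13) give

$$
\frac{\det M(\Pi)}{\det M^*}\le(1+\eta)^{pn^2}(1-e^{-\epsilon\ell})<1,
$$

because $pn^2\eta<e^{-\epsilon\ell}$. This proves item 1.

For item 2, every route has $L=\ell$. The largest eigenvalue of $P^*$ is the maximum of $|x|^2$ subject to $x^TM^*x\le1$. Lemma 4.4(a) therefore gives

$$
\operatorname{tr}P^*\lesssim e^{-\gamma\ell/2}. \tag{14}
$$

Let $k$ be as in (13), and put $X=g_k^TM^*g_k$ and $Y=g_k^TM(\Pi)g_k$. Then $Y\le(1-\frac12e^{-\epsilon\ell})X$. Moreover, $\ell_{ki}+\ell_{jk}\le\ell$ whenever $i\prec k\prec j$, so (3) gives

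$$
Y\le\min(U_k,D_k)\le\sqrt{U_kD_k}\lesssim e^{\gamma\ell/2}.
$$

Set $v=M^*g_k$. In the bilinear form associated with (1), only pairs with an endpoint at $k$ contribute to $x^Tv$. Their weights $W_{ji}$ sum to $X$. Hence, for every $x$,

$$
|x^Tv|\le X\max_{i\prec j}\|F_{ji}\|_\infty\lesssim X|x|,
$$

so $|v|\lesssim X$. We have $v^TP^*v=X$, while the Cauchy–Schwarz inequality gives $v^TP(\Pi)v\ge(v^Tg_k)^2/Y=X^2/Y$.

By (12), the matrix $\Delta=(1+\eta)P(\Pi)-P^*$ is positive semidefinite. Therefore

$$
\operatorname{tr}\Delta\ge\frac{v^T\Delta v}{|v|^2}\gtrsim\frac1Y-\frac1X\gtrsim e^{-\gamma\ell/2}\gtrsim\operatorname{tr}P^*.
$$

For small $\epsilon$, this implies $\operatorname{tr}\Delta>\eta\operatorname{tr}P^*$. That is, $\operatorname{tr}P(\Pi)>\operatorname{tr}P^*$. ∎

The influences observed in earlier simulations, namely position, SNR and module size, thus act through one ratio per node.

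## 6. Guidelines for cascade networks

Consider now the cascade $1\to2\to\dots\to n$, with $n\ge3$. The balanced EMP has $\mathcal B=\{1,\dots,\lfloor n/2\rfloor\}$. We will use the elementary bound

$$
\operatorname{tr}P(\Pi)\ge\frac{|g_k|^2}{g_k^TM(\Pi)g_k}\ge\frac{K^{-2}}{g_k^TM(\Pi)g_k}. \tag{15}
$$

**Theorem 6.1.** Consider a cascade under Assumption 2.2, with $\gamma>0$.

1. For both $\Pi^*$ and the balanced EMP, $n^{-1}\log\operatorname{tr}P\to-\gamma/2$ in probability.
2. For every minimal EMP $\Pi$ fixed before the modules are drawn, and every $t\ge\log n$,
$$
\mathbb P\big(\operatorname{tr}P(\Pi)\le e^t\operatorname{tr}P(\Pi^*)\big)\le\frac{Ct}{\sqrt n}.
$$

*Proof.* Work on the event of Theorem 5.1, with $L=n-1$. At the middle node, (2), (3) and (15) give $\operatorname{tr}P\gtrsim e^{-\gamma L/2}$ for every minimal EMP. For $\Pi^*$, the matching upper bound is (14).

For the balanced EMP, let $x^TMx\le1$. Apply (4) to the pairs $(1,k)$ with $k$ measured, and to the pairs $(k,n)$ with $k$ excited. Since $F_{k1}=F_{n1}-F_{nk}$, we get $\|F_{k1}\|_{I_\epsilon}^2\lesssim e^{-\gamma L/2}$ for all $k$. Lemma 4.1(b) gives $|x|^2\lesssim e^{-\gamma L/2}$, and hence the same bound for the trace. As $\epsilon$ can be arbitrarily small, item 1 follows.

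For item 2, apply Lemma 4.2 a second time, with $\gamma/8$ in place of $\epsilon$ and $y=C\log n$. Both events hold with probability $1-O(1/n)$. Put $W_{kk}=1$. If $[i',j']\subseteq[i,j]$ contains $l$ fewer modules, then

$$
n^{-C}e^{\gamma l/4}\le\frac{W_{ji}}{W_{j'i'}}\le n^Ce^{2\gamma l}. \tag{16}
$$

The upper bound is immediate from (R2). For the lower bound, (R2) shows that $|T_{j'i'}|^2$ on $\{\Gamma<\gamma/2\}$ is at most $n^C$ times its minimum on $I_{\gamma/8}$. Thus $\{\Gamma\ge\gamma/2\}$ carries a fraction at least $n^{-C}$ of $\|T_{j'i'}\|_2^2$. On this set, the extra modules have squared gain at least $n^{-C}e^{3\gamma l/8}$. This proves (16), which implies

$$
D_k\le n^CW_{nk},\qquad U_k\le n^CW_{k1}. \tag{17}
$$

Let $\bar V=\min_{1<k<n}\max(W_{nk},W_{k1})$ and $\omega=e^{-\gamma L/4-\vartheta L/2}$. Since $\bar V\lesssim e^{\gamma L/2}$, we have $\omega\le\bar V^{-1/2}$.

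Take $x^TM^*x\le1$. By Lemma 4.4(b) and (c), $F_{k1}$ and $-F_{nk}$ are uniformly within $\omega$ of $F_{k1}(\infty)$. If an interior node $k$ is excited, then $J_{nk}\le1$, and (17) gives $W_{nk}\ge n^{-C}\bar V$. If it is measured, the same holds for $J_{k1}$ and $W_{k1}$. Hence $|F_{k1}(\infty)|\le n^C\bar V^{-1/2}$ for all $k$, the end nodes being covered by $F_{11}=0$ and Lemma 4.4(c).

Each $f_h(\infty)$ is a difference of two of these constants. By Lemmas 4.1(b) and 4.4(b), $x_h$ is within $\omega$ of $f_h(\infty)(b_0,\dots,b_\mu,0,\dots,0)$. Therefore

$$
\operatorname{tr}P^*\le n^C/\bar V. \tag{18}
$$

The fixed EMP $\Pi$ has an excited node $i$ followed by a measured node $i+1$. Applying (15) at these nodes, and then (16) and (17), gives

$$
\operatorname{tr}P(\Pi)\ge\frac{K^{-2}}{\min(D_i,U_{i+1})}\ge\frac{n^{-C}}{\min(W_{ni},W_{i1})}. \tag{19}
$$

Put $X=\log(W_{ni}/W_{i1})$, and suppose first that $X\ge0$. For $k\le i+X/(4\gamma)$, (16) gives $W_{nk}\ge n^{-C}e^{X/2}W_{i1}$. For larger $k$, it gives $W_{k1}\ge n^{-C}e^{X/16}W_{i1}$. The case $X<0$ is symmetric. Together with (18) and (19), this yields

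$$
\operatorname{tr}P(\Pi)\ge n^{-C}e^{|X|/16}\operatorname{tr}P^*.
$$

It remains to bound $\mathbb P(|X|\le Ct)$. Condition on all the polynomials $A_h$ and $N_h/b_{0,h}$. Then $X$ is a constant plus $\sum_h\pm\log b_{0,h}^2$, a sum of independent bounded terms. Their conditional variances are bounded, independent and identically distributed. They have positive mean, because $\theta$ has a density. Their sum is therefore at least $cn$, except with probability $O(1/n)$.

By the Berry–Esseen theorem (Feller, 1971), the conditional distribution function of $X$ is then within $C/\sqrt n$ of that of a normal variable with the same mean and variance. Hence $\mathbb P(|X|\le Ct)\le C't/\sqrt n$. ∎

The balanced guideline is thus correct at the exponential scale. However, it is A-optimal with probability only $O(\log n/\sqrt n)$. Taking $t$ to be a small multiple of $\sqrt n$ shows that it typically loses a factor at least $e^{c\sqrt n}$. No guideline based on topology alone avoids such a loss.

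The last result shows that the amplification hypothesis cannot be dropped. The *alternating* EMP excites the odd nodes other than $n$ and measures the rest.

**Theorem 6.2.** Consider a cascade under Assumption 2.2, with $\gamma<0$.

1. Let $0\le\eta_n\to0$. The probability that some minimal $\Pi_0$ satisfies $P(\Pi_0)\preceq(1+\eta_n)P(\Pi)$ for all minimal $\Pi$ tends to zero.
2. For every $\epsilon>0$, with probability tending to one, the balanced EMP has $\operatorname{tr}P\ge e^{(|\gamma|/2-\epsilon)n}$, while the alternating EMP has $\operatorname{tr}P\le n^C$.

*Proof.* For $k=1,2$, let $x$ have $f=1$ on the edge $(k,k+1)$ and $f=0$ elsewhere. For the EMP with $\mathcal B=\{1,\dots,k\}$, equation (1) gives

$$
x^TMx=\Sigma_k:=\sum_{i\le k<j}W_{ji}.
$$

In $\Pi_0$, node 2 has only one role. For one of the two values of $k$, the term $W_{k+1,k}$ is therefore missing from $x^TM(\Pi_0)x$. The inequality in item 1 then forces $W_{k+1,k}\le\eta_n\Sigma_k$.

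Realize the modules as the beginning of one infinite sequence. The strong law of large numbers, applied on the arcs used for (R2), gives

$$
\limsup_{j\to\infty}j^{-1}\log\|T_{ji}\|_\infty^2\le\gamma<0\qquad(i=1,2)
$$

almost surely. Thus $\Sigma_1$ and $\Sigma_2$ stay bounded as $n$ grows, while $W_{21}$ and $W_{32}$ stay bounded away from zero. This proves item 1.

For item 2, use Lemma 4.2 with $y$ a large multiple of $\log n$. For the balanced EMP, (2) and (3) give $g_1^TMg_1=\sum_{j>n/2}W_{j1}\le e^{(\gamma/2+\epsilon/2)n}$ with probability tending to one. Now apply (15).

For the alternating EMP, each $f_h$ is a signed sum of at most three functions $F_{ji}$ with $i$ excited, $j$ measured and $\ell_{ji}\le3$. With probability tending to one, all $\kappa_h\le n^C$, so these paths have $|T_{ji}|\ge n^{-C}$ on $\mathbb T$. By (1) and Lemma 4.1(b), $x^TMx\le1$ then implies $|x|\le n^C$. ∎

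For instance, dividing all gains in Example 2.1 by three gives $\gamma\approx-0.23$. The balanced EMP then becomes exponentially worse than the alternating one. The first argument in the proof also shows that no cascade with $n\ge3$ has an exactly Loewner optimal minimal EMP. Some factor larger than one is therefore necessary in (9).

## 7. Conclusion

We have determined the optimal minimal EMP for long amplifying networks with random modules and no cycles or parallel paths. A node should be excited when its downstream SNR exceeds its upstream SNR. With high probability this choice is exactly D-optimal, and exactly A-optimal when all routes have equal length. It is also optimal in the Loewner order up to an exponentially small error. For cascades, the balanced guideline captures the exponential rate of this optimum when the modules amplify, and it fails when they attenuate.

The results are asymptotic in the depth. The constants have not been optimized, and no claim is made for the short cascades of earlier simulations. The case $\gamma=0$, the exact optimum for $\gamma<0$, and networks with parallel paths or feedback are not settled here.
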